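# A Pigeonhole Proof of the Greedy Guarantee for the Generalized Team Orienteering Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized team orienteering problem (GTOP), $K$ identical vehicles travel from a common source to a common destination in a metric network, each within a budget for travel and service. The profit of a node is a nondecreasing concave function of the number of vehicles that serve it. Xu *et al.* proved that a greedy algorithm turns any $\alpha$-approximation algorithm for single-vehicle orienteering into a $(1-e^{-\alpha})$-approximation algorithm for the GTOP. We give a simpler proof for the same algorithm under the same assumptions. The proof represents the profit of each node by a sorted pile of coins, after which the classical pigeonhole argument for maximum coverage applies. It needs no submodular set function, no union of the greedy and optimal solutions, and no continuous relaxation.**

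***Index Terms*—Team orienteering, greedy algorithm, approximation ratio, maximum coverage, pigeonhole principle.**

## I. Introduction

This article concerns the *generalized team orienteering problem (GTOP)* of Xu *et al.* [9], in which a fleet of vehicles with limited budgets collects profit by serving nodes. Two of their applications show what the model must cover. **(i)** When mobile chargers recharge sensors, a second visit to a sensor earns nothing. **(ii)** When drones photograph a disaster area, a second visit to a site is useful, but less so than the first.

With one vehicle, the problem is the classical *orienteering problem*. With $K$ identical vehicles, one can route the vehicles in turn, each time solving an orienteering problem for the profit still available. The main theorem of [9] (Theorem 1 there) assumes metric travel costs and nondecreasing node profits with diminishing returns. It states that if each route is $\alpha$-approximate, then the fleet earns at least $1-e^{-\alpha}$ times the optimum.

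In application (i), a route covers a fixed set of nodes, and the bound follows from the pigeonhole principle [6]. In application (ii), a node is no longer just covered or uncovered. Earlier proofs handle such profits through a submodular function on sets of routes [7], [9], or through a concave function on fractional solutions [4].

The point of this article is that the pigeonhole principle suffices in both cases. We place the successive marginal profits of a node in a pile, as coins, and color each coin by the optimal vehicle that takes it. Diminishing returns then enter through one observation: *no coin is worth more than the top coin of its pile.*

Our contribution is the resulting proof of the full theorem. The theorem and the algorithm are those of [9], and the pigeonhole step and the closing geometric decay are classical.

Section II discusses earlier work, and Section III fixes the model. Section IV contains the algorithm and the proof. Section V compares the proof with its predecessors, and Section VI concludes.

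## II. Related Work

Blum *et al.* [2] gave the first constant-factor algorithm for rooted orienteering, and extended it to several paths when each node pays only once. Chekuri *et al.* [3] obtained the ratio $\frac{1}{2+\epsilon}$ for one path with prescribed endpoints in an undirected graph.

Nemhauser *et al.* [8] proved the greedy ratio $1-1/e$ for maximizing a nondecreasing submodular function under a cardinality constraint. For $\alpha$-approximate greedy steps, Hochbaum and Pathria [6] proved the ratio $1-e^{-\alpha}$ for maximum coverage, and Goundan and Schulz [5] proved it for nondecreasing submodular functions. Our proof is modeled on the coverage argument of [6].

Jorgensen *et al.* [7] gave a compact version of the submodular proof and applied it to teams of robots, including a variant with diminishing rewards for repeated visits. Xu *et al.* [9] also argued by submodularity, and allowed service costs at the nodes. Recently, Fahrbach *et al.* [4, Lemma 4.2] analyzed the exact greedy algorithm for concave coverage through a supergradient inequality.

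Splitting a concave function into its increments is a standard device. It is the counterpart of using parallel arcs for convex-cost flows [1], and the increments also appear in [7]. What we add is the coloring of the sorted increments, which carries the argument of [6] directly to the GTOP.

## III. Preliminaries

### A. System Model

Let $G$ be the complete undirected graph on $V\cup\{s,t\}$, where $V$ is a set of $n$ nodes to be served, $s$ is the source, and $t$ is the destination. The travel costs $c(x,y)\ge 0$ satisfy the triangle inequality. Closed tours are included by taking $c(s,t)=0$. Serving $v\in V$ costs $h(v)\ge 0$, and $h(s)=h(t)=0$.

A *path* always means a simple $s$–$t$ path, and it serves the nodes of $V$ that lie on it. Its cost $w(P)$ is the sum of its travel and service costs. Each of the $K\ge1$ vehicles has budget $B$, and $P$ is *feasible* if $w(P)\le B$. We assume $c(s,t)\le B$, since otherwise no path is feasible.

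### B. Profit Function

A node $v\in V$ served by $x$ vehicles yields profit $u_v(x)$, where $u_v(0)=0$ and

$$u_v(1)-u_v(0)\;\ge\;u_v(2)-u_v(1)\;\ge\;\cdots\;\ge\;0. \tag{1}$$

These are the functions called nondecreasing and submodular in [9]. Different nodes may have different functions.

### C. Problem Definition

The GTOP asks for $K$ feasible paths, not necessarily distinct, that maximize $\sum_{v\in V}u_v(n_v)$, where $n_v$ of the paths serve $v$. We write $OPT$ for the maximum.

In the *orienteering problem*, there are metric edge costs, no service costs, and a fixed price $p(v)\ge0$ on each $v\in V$. The goal is one path $P$ of cost at most $B$ that maximizes the total price $p(P)$ of the nodes it serves.

### D. Approximation Ratio

For $0<\alpha\le1$, an *$\alpha$-approximation algorithm* always returns a feasible solution worth at least $\alpha$ times the optimum.

## IV. Approximation Algorithm for the GTOP

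### A. Algorithm

The algorithm of [9] moves the service costs onto the edges and then routes one vehicle at a time.

**Algorithm 1** (Xu *et al.* [9])

1. Give each edge the weight $w'(x,y)=c(x,y)+\frac{h(x)+h(y)}{2}$, and set $n_v=0$ for all $v\in V$.
2. For $k=1,\dots,K$:
   - Set $p(v)=u_v(n_v+1)-u_v(n_v)$ for all $v\in V$.
   - Obtain $P_k$ from an $\alpha$-approximation algorithm for orienteering with edge costs $w'$, prices $p$, and budget $B$.
   - Add one to $n_v$ for each node $v$ served by $P_k$.
3. Return $P_1,\dots,P_K$.

### B. Algorithm Analysis

We first check, as in [9], that the orienteering calls are legitimate.

*Lemma 1:* The weights $w'$ satisfy the triangle inequality, and the total $w'$-weight of any path $P$ is $w(P)$.

*Proof:* Replacing the edge $(x,y)$ by $(x,z)$ and $(z,y)$ increases the weight by $c(x,z)+c(z,y)-c(x,y)+h(z)\ge0$. Each node $v$ served by $P$ lies on two edges of $P$, and each of them carries $h(v)/2$. □

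Hence $P_k$ is feasible, and at the prices of iteration $k$,

$$p(P_k)\ge\alpha\, p(P)\quad\text{for every feasible path }P. \tag{2}$$

*Theorem 1:* Consider a GTOP instance with $K$ identical vehicles, metric travel costs, nonnegative service costs, and profits as in Section III-B. Given an $\alpha$-approximation algorithm for the orienteering problem, Algorithm 1 calls it $K$ times and returns $K$ feasible paths with total profit at least $(1-e^{-\alpha})\,OPT$.

*Proof:* Put a pile of $K$ coins on each node $v\in V$, where the $i$th coin from the top is worth $u_v(i)-u_v(i-1)$. Let each vehicle in turn take the top coin at every node it serves. The profit of a solution is then the value of the coins it takes, and the price $p(v)$ in Algorithm 1 is the value of the current top coin at $v$. By (1), the values are nonnegative and no coin is worth more than one above it.

Run an optimal solution $P_1^*,\dots,P_K^*$, paint the coins taken by vehicle $j$ with color $j$, and put every coin back in its place. Now run Algorithm 1, and let $D_k$ be $OPT$ minus the value taken in its first $k$ iterations.

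After $k<K$ iterations, the painted coins still in the piles are worth at least $D_k$. So those of some color $j$ are worth at least $D_k/K$. They lie in different piles, all on $P_j^*$, and each is worth at most the top coin of its pile. Therefore $p(P_j^*)\ge D_k/K$, and by (2) the next path takes at least $\alpha D_k/K$. Thus $D_{k+1}\le(1-\alpha/K)D_k$, and

$$D_K\le(1-\alpha/K)^K\,OPT\le e^{-\alpha}\,OPT. \qquad\square$$

The numerical ratio announced in [9] follows by choosing an orienteering algorithm.

*Corollary 1:* For the instances in Theorem 1 and any fixed $0<\epsilon\le1$, there is a $\big(1-e^{-1/(2+\epsilon)}\big)$-approximation algorithm with running time $O(Kn^{O(1/\epsilon^2)})$.

*Proof:* We use the following result of [3]. For fixed $\delta>0$ and an undirected graph with $N$ nodes and nonnegative edge lengths, one can find in time $N^{O(1/\delta^2)}$ an $s$–$t$ walk of length at most $B$ that visits at least $\frac1{2+\delta}$ times as many distinct nodes as any such walk.

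Standard rounding extends this to prices. Discard the nodes $v$ for which $\langle s,v,t\rangle$ is infeasible. If no positive price remains, return $\langle s,t\rangle$. Otherwise, let $q$ be the largest remaining price, and let $M\ge q$ be the orienteering optimum. Put $\delta=\epsilon/4$ and $\theta=\delta q/(n+6)$, and replace each $v$ by $\lfloor p(v)/\theta\rfloor$ co-located copies. Then $N=O(n^2/\epsilon)$, and some walk within the budget visits at least $M/\theta-n$ copies. Shortcutting the walk found by [3], and discounting $s$ and $t$, gives a feasible path of price at least

$$\theta\left(\frac{M/\theta-n}{2+\delta}-2\right)\ge\frac{(1-\delta)M}{2+\delta}\ge\frac{M}{2+\epsilon}.$$

Now apply Theorem 1 with $\alpha=\frac1{2+\epsilon}$. □

## V. Comparison With Earlier Proofs

The proofs discussed here all show that each iteration closes a fixed fraction of the remaining gap. We claim no simplification of the one-line decay estimate that follows from this. The saving lies in how the gain of one iteration is bounded.

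### A. Proofs Through Submodularity

The shortest earlier route to Theorem 1 that we know combines Lemma 1 with the standard argument, as written in [7, Theorem 1]. It takes four steps to bound the gain:

1. Define the profit as a function on collections of paths, and prove that it is nondecreasing and submodular. Vehicles may share a path, so this requires multisets or labeled copies of paths.
2. Bound $OPT$ by the profit of the union of the partial greedy solution and an optimal solution.
3. Expand that profit as a telescoping sum over $K$ intermediate solutions.
4. Bound each term by submodularity and then by the greedy choice.

The proof in [9] follows the same plan and omits the verification in step 1. Our proof has no such structural lemma, forms no union, and considers no intermediate solutions. It picks one optimal path by the pigeonhole principle and compares single coins.

### B. Proofs Through a Concave Relaxation

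The argument outlined in [4, Section 4.1] extends the objective to fractional solutions and derives a supergradient inequality for the extension. This yields a comparison with the fractional optimum, which Theorem 1 does not ask for. It is stated for exact greedy steps and weighted copies of one concave function. Our proof needs neither the extension nor the supergradient inequality.

### C. The Proof for Maximum Coverage

The theorem of [6] cannot be applied by assigning one fixed set of weighted elements to each path. Suppose three paths share a node with profit $\min\{x,2\}$, and all other profits are zero. Each path is worth 1 and each pair is worth 2, so the three sets would be disjoint up to elements of weight zero. Their union would then weigh 3, whereas the three paths are worth 2.

The piles avoid this obstacle because the coin a path takes depends on when it arrives. Once they are set up, the general proof exceeds the coverage proof by one clause, namely that each remaining coin is worth at most the top coin of its pile.

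## VI. Conclusion

We reproved the $1-e^{-\alpha}$ guarantee of Xu *et al.* for identical vehicles with metric travel costs, service costs, and arbitrary nondecreasing concave node profits. When these profits are viewed as sorted piles of coins, the guarantee follows from the same pigeonhole argument as when each node pays only once.
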